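# Separator Records – What the Direct Dependence and Head-to-Head Tests Can Return When No Dag Is Assumed

Claude

*Autonomous unpublished manuscript*

## Abstract

Spirtes, Glymour and Scheines [14] conjectured that two tests, one for direct dependence and one for head-to-head meetings, identify the directed acyclic graphs (dags) whose d-separations are the independences of a distribution. By a result of Verma and Pearl [16] this is true whenever one such dag exists. Kłopotek [6] studied the partially oriented graphs produced by the tests under the same assumption.

This paper asks what the tests can return, and what their answer establishes, once the assumption is dropped. They can return anything: every graph, with every choice of head-to-head meetings, is the unambiguous outcome for some Gaussian distribution. Moreover, on a star and on almost every graph, almost every choice of one separating set per missing edge is the *complete* list of independences of a Gaussian distribution. Hence $n$ Gaussian variables have $2^{n^3/2+O(n^2\log n)}$ independence structures.

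The construction also determines when the assumption is unnecessary. For weakly dependent Gaussian variables, the outcome of the tests guarantees that a dag represents the distribution exactly when the dag satisfies three conditions on sets of four nodes.

## 1 Introduction

A procedure for causal discovery is usually justified by assuming that some dag expresses all the independences of the population and no others. Its user rarely knows whether this is so, and the procedure gives an answer in either case. To interpret the answer, one should know how the procedure behaves without the assumption.

How many answers are possible? On $n$ variables there are only $2^{O(n^2)}$ dags, and the same bound holds for graphs with any fixed stock of edge marks. The head-to-head test, however, is applied to triples of variables and may deliver on the order of $n^3$ verdicts. One might expect the laws of conditional independence to tie these verdicts together, particularly for Gaussian variables, which have only $\binom n2$ correlations.

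Two remarks of Kłopotek [6] lead to this question. He allows a partially oriented graph (pog) to contain edges oriented both ways, because the tests may produce them. He also proposes, for hidden variables, that information about rejected head-to-head meetings be absorbed into the graph and no longer be stored beside it. So which pogs can occur, and can a graph always hold the verdicts?

The neighbouring literature looks for conditions under which discovery succeeds. Ramsey, Spirtes and Zhang [10] assume the Markov property and a part of faithfulness, and they flag triples with conflicting evidence. Sadeghi [12] characterizes the distributions representable by a graph through conditions on their whole independence structure, and Sadeghi and Soo [13] apply this to learning. We have not found a description of the range of the two tests, or of the outcomes that by themselves guarantee a representing dag.

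Gaussian independence structures have also been studied for their own sake. Lněnička and Matúš [7] classified them for four variables. Boege [2] showed that every minimal gaussoid extension of at most two statements has a Gaussian realization near the identity matrix. For the number of Gaussian structures, Boege and Kahle [3, Remark 3.11] give the lower bound $2^{\binom n2}$ and, from Nelson's theorem [8], the upper bound $2^{O(n^3)}$.

We show that the verdicts obey no law at all (Theorem 5). We then give a combinatorial condition under which the separating sets found by the first test imply no further independence (Theorem 6). It holds for almost all choices of these sets on a star, where $\binom{n-1}2$ statements are prescribed at once (Theorem 7). This closes the gap between the quadratic and cubic exponents above and identifies the leading constant (Theorem 8). Finally we characterize the dags for which, under weak dependence, the conjecture of Spirtes, Glymour and Scheines (the SGS Conjecture) needs no assumption of existence (Theorem 12).

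## 2 A review of d-separation and of Gaussian independence

Throughout, $V$ is a set of $n\ge4$ variables, which are also the nodes of our graphs.

**Definition 1.** A *trail* in a dag is a path in its underlying undirected graph. An inner node is *head-to-head* on the trail if both of its links point to it. A trail is *active* given $L$ if each head-to-head node is in $L$ or has a descendant in $L$, and all other nodes are outside $L$. A set $L\subseteq V\setminus\{a,c\}$ *d-separates* $a$ and $c$ if no trail between them is active given $L$.

**Theorem 1** [5]. *If a distribution factorizes according to a dag in which $L$ d-separates $a$ and $c$, then $a$ and $c$ are independent given $L$.*

**Definition 2.** A set $L\subseteq V\setminus\{a,c\}$ is a *separator* of $a,c$ in a distribution $P$ if $a$ and $c$ are independent given $L$. The list of all separators of all pairs is the *independence structure* of $P$.

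All Gaussian distributions below are regular and standardized. Thus the covariance matrix is $\Sigma=I+R$, positive definite, where $R$ has zero diagonal. A set $L$ is a separator of $a,c$ iff the partial covariance
$$\sigma_{ac|L}=\Sigma_{ac}-\Sigma_{aL}\Sigma_{LL}^{-1}\Sigma_{Lc}$$
vanishes. Equivalently, the minor of $\Sigma$ with rows $L\cup\{a\}$ and columns $L\cup\{c\}$ vanishes. Two sets of variables are independent given $L$ iff their members are pairwise so, and therefore nothing is lost by considering pairs. We shall use the standard recursion
$$\sigma_{ac|L\cup\{b\}}=\sigma_{ac|L}-\frac{\sigma_{ab|L}\,\sigma_{bc|L}}{\sigma_{bb|L}}.\tag{1}$$

For a matrix $A$, let $|A|$ be the matrix of absolute values of its entries, and let $\|A\|$ be the largest singular value of $|A|$. This is a submultiplicative norm. It is monotone in $|A|$ and bounds every entry of $|A|$. For symmetric $A$ it is at most the largest row sum of $|A|$.

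**Definition 3.** A Gaussian distribution is *weakly dependent* if $\|R\|<1/6$.

For counting we need a theorem of Rónyai, Babai and Ganapathy. The *zero pattern* of a list of polynomials at a point tells which of them vanish there.

**Theorem 2** [11]. *A list of $m$ polynomials of degree at most $k$ in $d$ variables has at most $\binom{mk+d}{d}$ zero patterns.*

## 3 The SGS Conjecture and its assumption

We follow the numbering of principles in [14, 6]. A pair of distinct non-adjacent nodes is a *missing edge*. If $\{a,c\}$ is a missing edge and $b$ is adjacent to both its ends, then $(a,b,c)$ is an *unbridged triple*, identified with $(c,b,a)$.

**Principle I.** Join two variables iff they have no separator.

**Principle II.** Declare an unbridged triple $(a,b,c)$ head-to-head iff no separator of $a,c$ contains $b$.

**Principle III.** A dag *represents* $P$ iff, for every pair, the d-separating sets are exactly the separators.

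**Definition 4.** The *outcome* of $P$ is the pair $(U,M)$, where $U$ is the graph given by Principle I and $M$ is the set of triples declared head-to-head by Principle II. It is *unambiguous* if, for each unbridged triple $(a,b,c)\notin M$, every separator of $a,c$ contains $b$. Its *pog* is obtained by putting arrowheads at $b$ on both edges of each $(a,b,c)\in M$. The *pattern* of a dag consists of its underlying graph and its unbridged triples $a\to b\leftarrow c$.

For an unambiguous outcome, the conservative test of [10] finds no conflicting evidence.

The SGS Conjecture says that the dags representing $P$ are those whose pattern is the outcome of $P$. What is known is the following conditional form.

**Theorem 3** ([16]; [15, Theorem 3.4]). *If some dag represents $P$, then a dag represents $P$ iff its pattern is the outcome of $P$.*

To study the tests without this assumption, we keep the separator that caused each edge to be deleted.

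**Definition 5.** A *record* $(U,S)$ consists of an undirected graph $U$ on $V$ and an arbitrary set $S(a,c)\subseteq V\setminus\{a,c\}$ for each missing edge $\{a,c\}$. A distribution *satisfies* the record if each $S(a,c)$ is a separator of $a,c$. It *realizes the record exactly* if, in addition, no pair has any other separator.

Two sets *agree at* a node if both contain it or both omit it.

## 4 From records to distributions

We first show that small correlations on the edges of any record can be completed in a unique small way. Completions for special families of conditioning sets are classical in covariance selection [4] and in vines [1]. Realizing independence structures near the identity matrix is an idea used in [7, 2]. Here the conditioning sets need not be related to one another in any way.

Fix a record $(U,S)$. Let $B$ be the set of real symmetric matrices $X$ that vanish outside the edges of $U$ and satisfy $\|X\|<1/6$. It is an open convex set in the space of edge values. For a missing edge $\{a,c\}$ put
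$$q_{ac|L}(X)=\sum_{b\text{ adjacent to }a\text{ and }c}\big(\mathbf 1[b\in S(a,c)]-\mathbf 1[b\in L]\big)X_{ab}X_{bc}.$$

**Theorem 4.** *For each $X\in B$ there is exactly one symmetric matrix $R=R(X)$, with zero diagonal and $\|R\|\le1/4$, that equals $X$ on the edges and for which the Gaussian distribution with covariance $I+R$ satisfies the record. It has the following properties.*

*(i) $R(X)$ is analytic on $B$.*

*(ii) If $X$ vanishes outside $W\times W$ for some $W\subseteq V$, so does $R(X)$.*

*(iii) With $\delta=\|X\|$ we have $\|R\|\le3\delta/2$ and, for every $L\subseteq V\setminus\{a,c\}$,*
$$|\sigma_{ac|L}-X_{ac}|\le3\delta^2\quad\text{if }\{a,c\}\text{ is an edge},\tag{2}$$
$$|\sigma_{ac|L}-q_{ac|L}(X)|\le24\delta^3\quad\text{if }\{a,c\}\text{ is missing}.\tag{3}$$

**Proof.** If $\|R\|\le1/4$, then $I+R$ is positive definite and $\sigma_{ac|L}=R_{ac}-f_{ac|L}(R)$, where
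$$f_{ac|L}(R)=\sum_{k\ge2}(-1)^kR_{aL}(R_{LL})^{k-2}R_{Lc}.$$
The $k$-th term is, up to sign, a sum of products along some of the walks of length $k$ from $a$ to $c$. Bounding by all such walks, and telescoping each product for the second inequality, gives
$$|f_{ac|L}(R)|\le\sum_{k\ge2}(|R|^k)_{ac},$$
$$|f_{ac|L}(R)-f_{ac|L}(R')|\le\sum_{k\ge2}\ \sum_{i+j=k-1}\big(|R|^i\,|R-R'|\,|R'|^j\big)_{ac}.$$
Neither bound depends on $L$.

Let $F(R)$ have the entry $f_{ac|S(a,c)}(R)$ at each missing edge and zeros elsewhere. The conditions of the theorem say that $R=X+F(R)$. On the ball of radius $1/4$ the two bounds yield
$$\|F(R)\|\le\frac{\|R\|^2}{1-\|R\|}\le\frac1{12},\qquad \|F(R)-F(R')\|\le\sum_{k\ge2}k4^{1-k}\|R-R'\|=\frac79\|R-R'\|.$$
Since $1/6+1/12=1/4$, the map $R\mapsto X+F(R)$ is a contraction of this ball into itself. This proves existence and uniqueness.

The same estimates hold for complex symmetric matrices. The iterates starting from $0$ are holomorphic in $X$ and converge uniformly, which gives (i). If $X$ vanishes outside $W\times W$, so does every iterate, which gives (ii).

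Put $r=\|R(X)\|$. Then $r\le\delta+r/3$, so $r\le3\delta/2$. Consequently both $\|R-X\|$ and $|f_{ac|L}(R)|$ are at most $r^2/(1-r)\le3\delta^2$, and (2) follows. Further,
$$\Big|f_{ac|L}(R)-\sum_{b\in L}X_{ab}X_{bc}\Big|\le\frac{r^3}{1-r}+\|R-X\|(r+\delta)\le\frac92\delta^3+\frac{15}2\delta^3=12\delta^3.$$
For a missing edge $\sigma_{ac|L}=f_{ac|S(a,c)}(R)-f_{ac|L}(R)$, and (3) follows. ∎

We can now describe the range of the two tests.

**Theorem 5.** *Let $(U,S)$ be a record in which the ends of each missing edge have at most $t$ common neighbours. Some weakly dependent Gaussian distribution satisfies the record and has*
$$|\sigma_{ac|L}|\ge10^{-6}\,8^{-t}n^{-12}$$
*whenever $\{a,c\}$ is an edge, or $L$ and $S(a,c)$ disagree at a common neighbour of $a$ and $c$.*

*In particular, every graph $U$ with every set $M$ of its unbridged triples is the unambiguous outcome of a Gaussian distribution.*

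**Proof.** Put $\eta=2^{-t}n^{-2}$. Choose edge values $Y_{ab}$ independently and uniformly in $[1,2]$. There are fewer than $n^22^t/2$ distinct nonzero forms $q_{ac|L}$. If such a form contains $Y_{ab}Y_{bc}$, it is an affine function of $Y_{ab}$ with slope $\pm Y_{bc}$. Hence $|q_{ac|L}(Y)|<\eta$ has probability at most $2\eta$. We may therefore fix $Y$ at which all nonzero forms have absolute value at least $\eta$.

Take $X=\varepsilon Y$ with $\varepsilon=\eta/(400n^3)$. Then $\delta\le2n\varepsilon$, so $\|R(X)\|<1/6$. By (2), the partial covariances of an edge are at least $\varepsilon/2$. By (3), the other partial covariances in question have absolute value at least
$$\eta\varepsilon^2-192n^3\varepsilon^3\ge\eta\varepsilon^2/2=8^{-t}n^{-12}/320000.$$

For the last assertion, let $S(a,c)$ consist of the common neighbours $b$ with $(a,b,c)\notin M$. No edge has a separator. Every separator of a missing edge agrees with $S(a,c)$ at all common neighbours. ∎

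So a pog can be produced by Principles I and II iff each of its arrowheads has a partner, that is, a second arrowhead at the same node with which it forms an unbridged triple. Necessity is immediate. For sufficiency, let $M$ consist of all unbridged triples carrying both arrowheads.

Theorem 5 controls separators only at common neighbours. To control them everywhere, some condition is needed. Suppose that two missing edges $\{a,b\}$ and $\{a,c\}$ satisfy
$$S(a,b)\setminus\{c\}=S(a,c)\setminus\{b\}=K.\tag{4}$$
By (1), the two recorded statements are homogeneous linear equations in $\sigma_{ab|K}$ and $\sigma_{ac|K}$. Their determinant is $1$ or $1-\sigma_{bc|K}^2/(\sigma_{bb|K}\sigma_{cc|K})>0$. Both quantities therefore vanish, and both $K$ and $K\cup\{c\}$ are separators of $a,b$. Thus (4) rules out an exact Gaussian realization.

It turns out to be enough that the two sets differ at a suitably placed node.

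**Definition 6.** Let $(U,S)$ be a record.

1. A node $h$ *splits* two missing edges $\{a,b\}$ and $\{a,c\}$ if it is adjacent to $a,b,c$, and $S(a,b)$ and $S(a,c)$ disagree at $h$.
2. A node $g\notin\{a,c\}$ is *anchored by $h$* to the missing edge $\{a,c\}$ if $h$ is adjacent to $a,c,g$ and, for each $e\in\{a,c\}$, either $\{e,g\}$ is an edge or $h$ splits $\{e,g\}$ and $\{a,c\}$.
3. The record is *resolved* if for any two distinct missing edges $\{a,b\}$ and $\{a,c\}$ there is a node $h$ such that either $h$ splits them, or $S(a,b)$ and $S(a,c)$ disagree at a node anchored by $h$ to both.

The following theorem is our main tool.

**Theorem 6.** *If a record is resolved, then $I+R(X)$ realizes it exactly for almost every $X\in B$.*

**Proof.** Regard the partial covariances of $I+R(X)$ as analytic functions of $X$. For distinct $a,c\in W\subseteq V$ and $L\subseteq W\setminus\{a,c\}$, write $[a,c|L]_W$ if $\sigma_{ac|L}=0$ for all $X\in B$ that vanish outside $W\times W$. For such $X$, Theorem 4(ii) shows that nodes outside $W$ may be dropped from any conditioning set. We establish four rules.

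*(A) If $[a,c|L]_W$ and $a,c\in W'\subseteq W$, then $[a,c|L\cap W']_{W'}$.*

This follows from the preceding remark.

*(B) If $[a,c|L]_W$, then $\{a,c\}$ is missing, and $L$ agrees with $S(a,c)$ at every common neighbour of $a,c$ in $W$.*

Replace $X$ by $\varepsilon X$ and let $\varepsilon\to0$. By (2), the pair is not an edge. By (3), the form $q_{ac|L}$ vanishes on all $X$ supported in $W\times W$. Its monomials are distinct, so those supported there have coefficient zero.

*(C) If $[a,c|L]_W$ and $b$ is the only node of $W$ at which $L$ and $S(a,c)$ disagree, then $[e,b|L\setminus\{b\}]_W$ for some $e\in\{a,c\}$.*

Since the record is satisfied, we also have $[a,c|S(a,c)\cap W]_W$. The two conditioning sets are $K=L\setminus\{b\}$ and $K\cup\{b\}$. By (1), the product $\sigma_{ab|K}\sigma_{bc|K}$ vanishes for all $X\in B$ supported in $W\times W$. These $X$ form an open convex subset of a linear space, and both factors are analytic. So one factor vanishes identically on it.

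*(D) If $[a,c|L]_W$, and $g\in W$ is anchored to $\{a,c\}$ by $h\in W$, then $L$ and $S(a,c)$ agree at $g$.*

Use (A) to pass to $W'=\{a,c,g,h\}$. By (B), the two sets agree at $h$. If they disagree at $g$, then (C) gives $[e,g|L\cap\{h\}]_{W'}$ for some $e\in\{a,c\}$. By (B), the pair $\{e,g\}$ is missing, and at $h$ the set $S(e,g)$ agrees with $L$, hence with $S(a,c)$. This contradicts anchoring.

Now suppose $[a,c|L]_V$. By (B), the pair $\{a,c\}$ is missing. We claim that $L=S(a,c)$.

Suppose instead that they disagree at a node $b$. Let $Z$ be the set of nodes outside $\{a,c\}$ at which they agree, and put $W=Z\cup\{a,b,c\}$. Rules (A) and (C) give, after exchanging $a$ and $c$ if necessary,
$$[a,b\,|\,S(a,c)\cap Z]_W.\tag{5}$$
By (B), the pair $\{a,b\}$ is missing. Take the node $h$ that Definition 6(3) provides for $\{a,b\}$ and $\{a,c\}$. It is adjacent to $a,b,c$, so $h\in Z$ by (B) applied to $[a,c|L]_V$. Applying (B) to (5), we see that $S(a,b)$ and $S(a,c)$ agree at $h$.

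Thus $h$ does not split the two missing edges, and their sets must disagree at some $g$ anchored by $h$ to both. Rule (D) applied to $[a,c|L]_V$ gives $g\in Z$. Rule (D) applied to (5) then shows that $S(a,b)$ and $S(a,c)$ agree at $g$. This contradiction proves the claim.

Every unrecorded partial covariance is therefore a nonzero analytic function on $B$. There are finitely many of them, and each vanishes on a set of measure zero. ∎

Resolved records are the typical ones, even on a graph as sparse as a star.

**Theorem 7.** *Suppose that, for any two distinct missing edges $\{a,b\}$ and $\{a,c\}$ of $U$, the nodes $a,b,c$ have a common neighbour of degree at least $k+3$. Then the proportion of records on $U$ with no exact Gaussian realization is at most $n^3(15/16)^k$.*

**Proof.** In a uniformly chosen record, the bits $\mathbf 1[v\in S(e,f)]$, for $v\notin\{e,f\}$, are independent and fair. Fix $a,b,c$ and their common neighbour $h$. Condition on the bits of $S(a,b)$ and $S(a,c)$ at $h$. If they differ, then $h$ splits the two missing edges.

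Suppose that both equal $\beta$. For a neighbour $g\notin\{a,b,c\}$ of $h$, consider the event that

- the bit of $S(e,g)$ at $h$ is $1-\beta$ for each $e\in\{a,b,c\}$ not adjacent to $g$, and
- $S(a,b)$ and $S(a,c)$ disagree at $g$.

This event has probability at least $1/16$, and it makes $g$ the anchored node required in Definition 6(3). Different nodes $g$ use disjoint sets of bits. So all these events fail with probability at most $(15/16)^k$. Sum over $a,b,c$ and apply Theorem 6. ∎

If some node is adjacent to all others, the hypothesis holds with $k=n-4$. In almost every graph any three nodes have a common neighbour and all degrees exceed $n/3+3$, so it holds there with $k=\lfloor n/3\rfloor$.

**Theorem 8.** *The number $G(n)$ of independence structures of $n$ Gaussian variables satisfies*
$$\Big(1-n^3(15/16)^{n-4}\Big)\,2^{(n-1)(n-2)^2/2}\ \le\ G(n)\ \le\ (n2^n)^{n(n-1)/2}.$$
*Hence $\log_2G(n)=n^3/2+O(n^2\log n)$.*

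**Proof.** A star has $\binom{n-1}2$ missing edges, each with $2^{n-2}$ possible sets. Different exactly realized records give different structures, so Theorem 7 yields the lower bound.

The upper bound uses the zero-pattern method, which also underlies [8, 3]. A structure is a zero pattern of $m=d2^{n-2}$ minors, each of degree at most $n-1$ in the $d=\binom n2$ correlations. By Theorem 2,
$$G(n)\le\binom{m(n-1)+d}{d}\le\Big(\mathrm e\,\big((n-1)2^{n-2}+1\big)\Big)^d\le(n2^n)^d.\qquad∎$$

The exceptional records become realizable after a few variables are added.

**Theorem 9.** *Let $(U,S)$ be any record on $V$, and let $H$ consist of $\lceil\log_2n\rceil$ new nodes. There is a Gaussian distribution on $V\cup H$ in which each missing edge $\{a,c\}$ of $U$ has exactly one separator, this separator meets $V$ in $S(a,c)$, and no other pair has a separator. For some records no smaller $H$ suffices.*

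**Proof.** Join the nodes of $H$ to all other nodes. Assign distinct sets $H_a\subseteq H$ to the nodes $a\in V$, and add the symmetric difference $H_a\triangle H_c$ to $S(a,c)$. Any node of $H_b\triangle H_c$ splits the missing edges $\{a,b\}$ and $\{a,c\}$. So Theorem 6 applies.

For the last assertion, let $U$ have no edges and let every $S(a,c)$ be empty. To avoid (4), pairs sharing a node must have different subsets of $H$ as their separators. This properly colours the edges of the complete graph on $V$ with $2^{|H|}$ colours. Such a colouring needs $n-1$ colours, and $n$ colours when $n$ is odd. As $2^{|H|}=n-1$ would make $n$ odd, we have $2^{|H|}\ge n$. ∎

## 5 From distributions back to the SGS Conjecture

Suppose now that the outcome happens to be the pattern of a dag $D$. Must $D$ represent the distribution?

We first ask whether one d-separation per missing edge implies all the others. Pearl and Meshkat [9] proved this for linear models when the d-separating sets satisfy a condition on their position in the dag. Under weak dependence no such condition is needed.

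**Theorem 10.** *For each missing edge of a dag $D$, choose any d-separating set. If a weakly dependent Gaussian distribution satisfies this record, then every d-separation of $D$ is an independence in it.*

**Proof.** Give the edges of $D$ coefficients $\lambda$. Let each variable be the corresponding linear combination of its parents plus independent standard normal noise. Write the resulting correlation matrix as $I+R^\lambda$, and let $X^\lambda$ be the restriction of $R^\lambda$ to the edges.

We have $R^0=0$, and $X^\lambda_{ab}=\lambda_{ab}+O(|\lambda|^2)$ on each edge. By the inverse function theorem, $X^\lambda$ covers a neighbourhood of $0$ as $\lambda$ ranges over any small neighbourhood of $0$. By Theorem 1, $I+R^\lambda$ satisfies the record. Uniqueness in Theorem 4 gives $R^\lambda=R(X^\lambda)$ for small $\lambda$.

Let $L$ d-separate $a$ and $c$. By Theorem 1, the analytic function $\sigma_{ac|L}$ of $X$ vanishes near $0$, and hence on all of $B$.

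Finally, let $I+R$ be the given distribution and $X$ the restriction of $R$ to the edges. Then $\|X\|\le\|R\|<1/6$, so $X\in B$, and $R=R(X)$ by uniqueness. ∎

The outcome reveals less than the record does, because it shows only how separators treat common neighbours.

**Definition 7.** For a missing edge $\{a,c\}$ of a dag, let $Q(a,c)$ be the set of common children of $a$ and $c$, and let $N(a,c)$ be the set of their other common neighbours. A set $L\subseteq V\setminus\{a,c\}$ is *fitting* for $a,c$ if it contains $N(a,c)$ and avoids $Q(a,c)$.

Every d-separating set is fitting. For the converse, and for the final theorem, consider three conditions on a dag.

**Condition 1.** The underlying graph has no chordless path on four nodes.

**Condition 2.** If $a\to b\leftarrow c$ is unbridged and $b\to d$, then $d$ is adjacent to both $a$ and $c$.

**Condition 3.** Every set $N(a,c)$ has at most one element.

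**Theorem 11.** *Every fitting set of every missing edge is d-separating iff Conditions 1 and 2 hold.*

**Proof.** Suppose $a,b,b',c$ is a chordless path. Neither $b$ nor $b'$ is a common neighbour of $a,c$. Add to $N(a,c)$ the head-to-head nodes of this path. The resulting set is fitting, and the path is active given it.

Suppose $a,b,c,d$ violate Condition 2. Then $N(a,c)\cup\{d\}$ is fitting, and $a\to b\leftarrow c$ is active given it.

Conversely, assume both conditions. Let $L$ be fitting for $a,c$, and suppose that a trail from $a$ to $c$ is active given $L$. Write $Q=Q(a,c)$ and $N=N(a,c)$.

By Condition 2 and acyclicity, every child of a node of $Q$ lies in $Q$. Each node of an active trail lies in $L\cup\{a,c\}$ or has a descendant there, and this set is disjoint from $Q$. So the trail avoids $Q$.

Delete $Q\cup N$ from the underlying graph, and let $A$ be the component of $a$. Then $c\notin A$, since a shortest remaining path from $a$ to $c$ would be chordless with at least four nodes.

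Let $u$ be the last node of the trail in $A$. The next node $z$ lies in $N\subseteq L$, so it is head-to-head, and the trail contains $u\to z\leftarrow w$. The node $w$ is not head-to-head, so $w\notin L$, and thus $w\notin Q\cup N$. Also $w\notin A$, by the choice of $u$. Hence $u$ and $w$ are not adjacent.

Since $z\in N$, some $e\in\{a,c\}$ is a child of $z$. By Condition 2, $e$ is adjacent to both $u$ and $w$. The path $u,e,w$ avoids $Q\cup N$, so $w\in A$, a contradiction. ∎

We can now say exactly when the assumption in Theorem 3 may be dropped.

**Theorem 12.** *Let $D$ be a dag, and consider the weakly dependent Gaussian distributions whose outcome is the pattern of $D$.*

*(a) $D$ represents all those with an unambiguous outcome iff Conditions 1 and 2 hold.*

*(b) $D$ represents all of them iff Conditions 1, 2 and 3 hold.*

**Proof.** (a) Assume Conditions 1 and 2. If the outcome is unambiguous, every separator is fitting, and so is d-separating by Theorem 11. Choose one separator for each missing edge. Theorem 10 then shows that every d-separating set is a separator. Thus $D$ represents the distribution.

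If either condition fails, Theorem 11 gives a fitting set that is not d-separating. Record it for its pair, and record any fitting sets for the other missing edges. Theorem 5 gives a weakly dependent distribution that satisfies this record and has the pattern of $D$ as its unambiguous outcome. The dag $D$ does not represent it.

(b) Assume all three conditions. By Principle II, no separator of $a,c$ meets $Q(a,c)$, and if $N(a,c)=\{b\}$, then some separator contains $b$. So every missing edge has a fitting separator. By Theorems 11 and 10, all fitting sets are separators.

Suppose a separator $L$ of $a,c$ is not fitting. Then $N(a,c)=\{b\}$ with $b\notin L$, and $L\cup\{b\}$ is fitting, hence a separator too. By (1), $L$ is a separator of $a,b$ or of $b,c$. This is impossible, since both pairs are edges. The outcome is therefore unambiguous, and (a) applies.

Conditions 1 and 2 are necessary by (a). It remains to treat a failure of Condition 3. Let $b,b'$ be distinct members of $N(a,c)$. Use the record $S(e,f)=N(e,f)$ and put $L_0=N(a,c)\setminus\{b,b'\}$. Then
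$$q_0:=q_{ac|L_0}=X_{ab}X_{bc}+X_{ab'}X_{b'c}.$$
Let $\mathcal F$ be the finite set of forms $q_{ef|L}$ for which $L$ meets $Q(e,f)$. Each contains the monomial of a head-to-head triple. A monomial determines its triple, so this is not one of the two monomials of $q_0$.

Substitute $X_{ab}=-X_{ab'}X_{b'c}/X_{bc}$. Two distinct quadratic monomials become proportional only if their ratio is a power of $X_{ab}X_{bc}/(X_{ab'}X_{b'c})$, which forces them to be the two monomials of $q_0$. So no member of $\mathcal F$ becomes identically zero. Hence there is a point $Y$ with $q_0(Y)=0$ at which all edge values and all members of $\mathcal F$ are nonzero.

Vary $Y_{ab}$ over a short closed interval around its value. On the resulting segment $J$, the edge values and the members of $\mathcal F$ stay bounded away from zero, while $q_0$ has opposite signs at the two ends. For small $\varepsilon>0$, Theorem 4(iii) shows that the following hold for all $X\in\varepsilon J$:

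- the distribution $I+R(X)$ is weakly dependent;
- no edge has a separator;
- no separator of a missing edge $\{e,f\}$ meets $Q(e,f)$.

Since each $N(e,f)$ is a separator, the outcome is the pattern of $D$ throughout $\varepsilon J$. By (3), $\sigma_{ac|L_0}$ has opposite signs at the ends of $\varepsilon J$, so it vanishes at some point of it. There $L_0$ is a separator that is not fitting, and $D$ does not represent the distribution. ∎

By Theorem 3, the counterexamples in this proof are represented by no dag at all.

Some bound on the dependence is necessary in Theorems 10 and 12. Take four variables, $s=1/\sqrt2$ and a small $y\ne0$, and put
$$R_{12}=R_{34}=s,\qquad R_{23}=y,\qquad R_{13}=R_{24}=sy,\qquad R_{14}=0.$$
Then $\sigma_{14|\emptyset}=\sigma_{13|\{2\}}=\sigma_{24|\{3\}}=0$ and $\sigma_{23|\{1,4\}}=y(1-2s^2)=0$. For small $y$, the matrix $I+R$ is positive definite and the pairs $\{1,2\}$ and $\{3,4\}$ have no separator. The outcome is the pattern of the dag $1\to2,\ 3\to4$, which satisfies Conditions 1–3. Yet $2$ and $3$ are correlated. Since $\|R\|\to1/\sqrt2$ as $y\to0$, the constant $1/6$ cannot be replaced by any number above $1/\sqrt2$.

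## 6 Discussion and Conclusions

We have determined the range of Principles I and II when no dag is assumed. Every conceivable outcome occurs, already for Gaussian variables and without conflicting evidence at any triple. Any regularity in the verdicts therefore comes from assumptions about the population.

It follows that the proposal of [6], to absorb all verdicts into the graph, cannot be extended to arbitrary Gaussian distributions. By Theorem 8, any notation for their independence structures needs $(1/2-o(1))n^3$ bits in the worst case. A graph with a fixed stock of node and edge marks would need $\Omega(n^{3/2})$ nodes, hidden ones included, whatever its separation rule.

The obstacle does not depend on exponentially small dependences. Let $t=\lfloor\log_2n\rfloor$ nodes be adjacent to everything, with no other edges. Theorem 5 gives $2^{t\binom{n-t}2}$ outcomes in which every dependence used by the tests has size at least $10^{-6}n^{-15}$. For large $n$ this already exceeds the number of marked graphs on $V$.

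Our proofs do not use the equivalence of p-d-separation and d-separation stated in [6], and that statement needs a correction. Its definition admits only trails on which no two successive links are bridged by an edge. Consider the dag $a\to b\leftarrow c$, $b\to d$, $c\to d$, which violates our Condition 2 and is oriented completely by the rules of [6]. Given $\{b\}$, the only active trail from $a$ to $d$ is $a\to b\leftarrow c\to d$, and its last two links are bridged. So $\{b\}$ p-d-separates $a$ and $d$ without d-separating them. Theorem 3, which has independent proofs, is unaffected.

Several questions remain. We have not determined the second-order term in Theorem 8, or the best constant between $1/6$ and $1/\sqrt2$ in Theorems 10 and 12. For Gaussian distributions of unrestricted dependence, Conditions 1–3 are necessary but not sufficient. We also do not know whether every outcome can occur for binary variables.
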